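# A SHARP ORDER BARRIER FOR STATE CONSTRAINED LINEAR-QUADRATIC CONTROL IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control problems with constant linear dynamics, a convex quadratic or linear cost without state-control cross terms, polyhedral state constraints and a bounded polyhedral control set are considered under a Slater condition. All constants are required to be polynomial in the dimension, the size of the data and of the transition matrix, and the reciprocal of the Slater margin. With this requirement, the best order of convergence in cost for piecewise polynomial approximation of the primal or the dual problem is exactly two. A uniform grid attains this order, and free knots and variable degrees cannot improve it. For every $\eta>0$, a deterministic algorithm finds a feasible $\varepsilon$-optimal control in $\varepsilon^{-1/2-\eta}$ bit operations, up to a polynomial factor of the same kind. If the strong exponential time hypothesis holds, no algorithm has an exponent below $1/2$, even when only the optimal value is wanted.

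**1. Introduction.** The subject of this paper is the amount of work needed to solve

$$
\text{(P)}\qquad
\begin{aligned}
&\inf\ c(x,u)=\int_0^1\{f(x(t))+g(u(t))\}\,dt\\
&\text{subject to }\ \dot x=Ax+Bu,\quad x(0)=x_0,\quad K_c(u(t))\le0,\quad K_s(x(t))\le 0,
\end{aligned}
$$

where $A$ and $B$ are constant, $f$ and $g$ are convex polynomials of degree at most two, and $K_c$ and $K_s$ are affine. Hager and Mitter [11] showed, for a larger class of problems, that the Lagrange dual has a solution under a Slater condition. Their aim was numerical. The dual was to be solved by the Ritz method [9], at a rate set by the smoothness of the multipliers, and they asked whether their spaces of multipliers could be made smaller.

Later work established Lipschitz continuity of the optimal control [10], [2] and first order convergence of Euler's method [5], under independence conditions on the active constraints. If the solution is smooth between finitely many junctions, higher orders result from placing knots at the junctions. These statements concern one problem at a time. For separated continuous linear programs, Fleischer and Sethuraman [6] gave an approximation scheme that is also polynomial in the size of the problem. None of this work says how high the order can be when the constants must be polynomial in the dimension. Since the data in (P) are only a few matrices, one might expect every order to be possible.

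The results stated in §2 show otherwise. With bounded controls and a Slater condition, the best order in cost for piecewise polynomials is two, in both the primal and the dual problem. The corresponding work $\varepsilon^{-1/2}$ is attained up to an arbitrarily small loss in the exponent. Under the strong exponential time hypothesis, this exponent is optimal among all algorithms. The lower bounds use families of growing dimension and do not restrict the rate for a fixed problem.

Section 3 proves the lower bounds. It constructs an exactly solvable problem in which each layer of state constraints doubles the frequency of the optimal trajectory without reducing its acceleration. Layered constructions with exponentially many pieces appear in [1], [18] and [20], the last of which subdivides a parabola. The encoding of truth assignments by short intervals is familiar from [7]. The difficulty here is that later layers exert forces on earlier ones. These forces must be absorbed exactly, while the multipliers and the Slater margin keep polynomial bounds.

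Section 4 proves second order convergence on a uniform grid by local averaging; related approximations of control systems are studied by Veliov [19]. Section 5 solves the discrete problem in almost linear time. A randomized method with a nearly linear arithmetic count for banded programs is due to Dong, Lee and Ye [4]. A nearly linear oracle count like that of Lemma 3 was obtained by Dong, Jiang, Lee, Padmanabhan and Ye [3] with a method that uses sampling. The argument below runs a primal and a dual search against each other. It is deterministic and counts bit operations, so the upper and lower bounds refer to the same model. The Appendix supplies the cutting plane lemma that it uses.

*Notation.* The Euclidean norm and its operator norm are written $|\cdot|$, the sum of absolute values is $|\cdot|_1$, and $\|\cdot\|_2$ is the norm of $\mathcal L^2(0,1)$. Also $s_+=\max(s,0)$ and $[v,\varphi]=\int_0^1\varphi(t)^Tdv(t)$. Vector inequalities hold componentwise. A control is *admissible* if it is measurable with values in $U=\{u:K_c(u)\le0\}$. It is *feasible* if its trajectory also satisfies the state constraints on all of $[0,1]$. Constants in $O(\cdot)$ are absolute. The symbol $O^*(\cdot)$ allows a further factor $M^{O(1)}$, where $M$ is introduced next.

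**2. The order barrier.** For an integer $M\ge2$, let $\mathcal P(M)$ consist of the problems (P) that satisfy the following two conditions.

(B) The numbers of states, controls and constraints are at most $M$. Each coefficient of the data is rational, with absolute value at most $M$ and denominator at most $2^M$. Moreover $|u|\le M$ on $U$, and $|e^{tA}|\le M$ for $0\le t\le1$.

(SL) Some admissible control $\bar u$ has a trajectory $\bar x$ with $K_s(\bar x(t))\le-1/M$ on $[0,1]$.

Nothing is assumed about the order or independence of the constraints. By weak compactness the optimal value $\hat c$ is attained. A function $v$ is *dual feasible* if it is nondecreasing and $v(1)=0$. Its dual value is

$$L(v)=\inf\{c(x,u)+[v,K_s(x)]:\ u\text{ admissible with trajectory }x\}\le\hat c .$$

The dual function of [11] also has multipliers $p$ and $w\geq 0$ for the dynamics and the control constraints, and it satisfies $L(p,w,v)\le L(v)$. Lower bounds for $\hat c-L(v)$ therefore hold however $p$ and $w$ are chosen.

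A function has *size at most* $\nu$ if, apart from finitely many points, it is polynomial on the intervals of some partition of $[0,1]$, with degrees $d_i$ satisfying $\sum(d_i+1)\le\nu$. The partition and the degrees are arbitrary, but common to all components.

**THEOREM 1.** (a) *There is an absolute constant $C$ such that, for every problem in $\mathcal P(M)$ and every $N\ge M^C$, there exist a feasible step control $u$ and a dual feasible piecewise linear $v$, both of size at most $2N$ and with knots at multiples of $1/(2N)$, for which*

$$c(x,u)-L(v)\le M^CN^{-2}.$$

(b) *Let $J\ge4$ and $\nu=2^{J-4}$. There is a problem in $\mathcal P(M)$, with $M=O(J)$, $f$ linear and $g(u)=\frac12|u|^2$, such that every feasible $u$ and every dual feasible $v$ of size at most $\nu$ satisfy*

$$c(x,u)-\hat c\ \ge\ \tfrac12\|u-\hat u\|_2^2\ \ge\ 2^{-20}\nu^{-2},\qquad \hat c-L(v)\ \ge\ 2^{-20}\nu^{-2}.$$

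*Here $\hat u$ is the optimal control. In this problem the control constraints are inactive, the state constraints are of first order, the active gradients are independent, strict complementarity holds almost everywhere, and the junctions are finite in number.*

Thus an estimate of order $2+\eta$ for the cost, or $1+\eta$ for the control in $\mathcal L^2$, must have a constant that grows exponentially with the dimension. This remains true under the customary regularity hypotheses.

Theorem 1 leaves open whether some other representation, or a method that computes only $\hat c$, could do better. The *strong exponential time hypothesis* (SETH), which originates in [12], is an unproved conjecture of complexity theory. It asserts that for each $\eta>0$ there is a $k$ for which satisfiability of formulas in $r$ variables, with $k$ literals per clause, cannot be decided in time $O(2^{(1-\eta)r})$. The algorithms below receive the data, $M$, and a number $\varepsilon\in\{1,\frac12,\frac14,\dots\}$. They do not receive $\bar u$.

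**THEOREM 2.** (a) *For every $\eta>0$ there are a constant $C(\eta)$ and a deterministic algorithm with the following property. For every $M$ and every problem in $\mathcal P(M)$, it computes a feasible step control of cost at most $\hat c+\varepsilon$, and a number within $\varepsilon$ of $\hat c$, in at most*

$$M^{C(\eta)}\varepsilon^{-1/2-\eta}$$

*bit operations.*

(b) *Suppose that, for some $C$ and $0<\eta<\frac12$, an algorithm computes $\hat c$ within $\varepsilon$ on every $\mathcal P(M)$ in $M^C\varepsilon^{-1/2+\eta}$ bit operations. Then satisfiability of $\kappa$ clauses in $r$ variables can be decided in time $2^{(1-2\eta)r}$ times a polynomial in $r+\kappa$, and SETH is false. It suffices that the algorithm handle the problems with $f$ linear and $g(u)=\frac12|u|^2$, or those with $f$ linear and $g=0$.*

The reduction in (b) is deterministic, so it also excludes randomized algorithms under the randomized form of SETH. The constant $C(\eta)$ in (a) is large. That algorithm serves to identify the exponent and is not proposed for practical use.

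**3. Frequency doubling by state constraints.** Both lower bounds come from one family of problems.

A *program of depth $J$* consists of disjoint finite sets $V_0=\{o\},V_1,\dots,V_J$, and a successor $\gamma b\in V_{j+1}$ for each $\gamma\in V_j$, $j<J$, and $b\in\{0,1\}$. Reading the $j$ binary digits of an integer $0\le k<2^j$, most significant first, leads from $o$ to an element of $V_j$. Let $W_\gamma$ be the set, possibly empty, of integers that lead to $\gamma$. Then $W_{\gamma'}$ is the disjoint union of the sets $2W_\gamma+b$ with $\gamma b=\gamma'$. The elements of each $W_\gamma$ are required to be congruent to one another modulo 4.

Define

$$h_j=2^{-j-3},\qquad \tau_{j,k}=\tfrac12+kh_j,\qquad \theta_j=\frac15+\frac{j}{20(J+1)} .$$

The control problem of the program has a component $y_\sigma$ for each $\sigma=(\gamma,a)$ with $\gamma\in V_j$ and $a\in\{0,1\}$. The integer $j$ is the *level* of this component. The problem is to minimize

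$$
c(y,u)=\sum_\sigma\int_0^1\{\tfrac12u_\sigma^2+2y_\sigma\}\,dt,\qquad \dot y=u,\quad |u_\sigma|\le1,\quad y_{\gamma,a}(0)=\theta_j^2-2h_j^2,\tag{1}
$$

subject to the following constraints, for $\gamma\in V_j$ and $a,b\in\{0,1\}$:

$$y_{\gamma,a}\ge-2h_j^2,\tag{2}$$

$$y_{o,a}\ge-(t-\tau_{0,a})^2,\tag{3}$$

$$y_{\gamma b,a}\ge\tfrac12(y_{\gamma,a}+y_{\gamma,b})+(a-b)^2h_{j+1}^2\qquad(j<J).\tag{4}$$

After three uncontrolled states equal to $1$, $t$ and $t^2$ are adjoined, this problem has the form (P). The control $u=0$ satisfies (SL) with margin $1/(120(J+1))$, because

$$\theta_0^2-2h_0^2>\frac1{120},\qquad \theta_{j+1}^2-\theta_j^2\ge\frac1{50(J+1)} .$$

If there are $m$ components $y_\sigma$, the problem lies in $\mathcal P(M)$ with $M=O(m+J)$.

A constraint $e$ in (2)–(4) is said to *belong* to the component on its left side. The components on its right side are its *parents*. Let $S_e(y,t)$ be the left side minus the right side, and let $n_e$ be the constant gradient of $S_e$ in $y$.

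The solution is assembled from the continuously differentiable bump

$$
\beta(s)=\begin{cases}2-s^2,&|s|\le1,\\(2-|s|)^2,&1\le|s|\le2,\\0,&|s|\ge2.\end{cases}
$$

Set $\hat y_{\gamma,a}(t)=(\theta_j-t)_+^2+Y_{\gamma,a}(t)$, where

$$Y_{\gamma,a}(t)=-2h_j^2+h_j^2\sum_{k\in W_\gamma}\beta\Big(\frac{t-\tau_{j,k+a}}{h_j}\Big),$$

and set $\hat u=\dot{\hat y}$. The bumps of one component do not overlap, and all bumps are supported in $[\frac14,\frac78]$. Hence $|\hat u_\sigma|\le\frac12$, $|\dot{\hat u}_\sigma|\le2$ and $\hat u(1)=0$. The intervals $|t-\tau_{j,k+a}|\le h_j$, $k\in W_\gamma$, are called the *caps* of $(\gamma,a)$. On a cap with center $\tau$, that component of $\hat y$ equals $-(t-\tau)^2$.

**LEMMA 1.** (a) *The trajectory $\hat y$ is feasible. At each time, at most one constraint belonging to a given component is active.*

(b) *There are step functions $0\le\mu_e\le4m$ such that, almost everywhere, $\mu_e=0$ where $e$ is inactive along $\hat y$ and $\mu_e\ge2$ where it is active. For every admissible control,*

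$$c(y,u)-c(\hat y,\hat u)=\tfrac12\|u-\hat u\|_2^2+\sum_e\int_0^1\mu_e(t)S_e(y(t),t)\,dt.\tag{5}$$

*In particular, $\hat u$ is the unique optimal control.*

(c) *Every feasible trajectory satisfies $y_{\gamma,a}(t)\ge-(t-\tau_{j,k+a})^2$ for all $t$, $\gamma\in V_j$ and $k\in W_\gamma$.*

*Proof.* (a) Constraint (2) holds and is inactive on the caps. Since $\beta(s)\ge2-s^2$, with equality only for $|s|\le1$, constraint (3) holds and is active exactly on the cap of $(o,a)$.

The terms $(\theta_j-t)_+^2$ increase with $j$ and vanish on all caps, so it is enough to examine (4) for $Y$. Put $h=h_{j+1}$ and

$$s_k=(t-\tau_{j+1,\,2k+a+b})/h,\qquad k\in W_\gamma .$$

These numbers differ from one another by at least 8. Add $2h^2$ to both sides of (4) and divide by $h^2$. The left side is then at least $\sum_k\beta(s_k)$, with equality if some $|s_k|\le1$. The right side is

$$\sum_k4\beta(s_k/2)-6\quad\text{if }a=b,\qquad\qquad \sum_k\psi(s_k)-5\quad\text{if }a\ne b,$$

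where $\psi(s)=2\beta(\frac{s+1}2)+2\beta(\frac{s-1}2)$. Explicitly, $\psi(s)$ equals $7-s^2$ for $|s|\le1$, equals $8-2|s|$ for $1\le|s|\le3$, and equals $\frac12(5-|s|)_+^2$ for $|s|\ge3$.

Both $4\beta(s/2)$ and $\psi(s)$ vanish for $|s|\ge5$ and are at most 2 for $|s|\ge3$. If all $|s_k|>3$, at most two terms are nonzero and the right side is negative. If some $s=s_k$ has $|s|\le3$, only that term is nonzero. The right side then equals $2-s^2=\beta(s)$ when $|s|\le1$, and is at most $3-2|s|<\beta(s)$ when $1<|s|\le3$.

Therefore (4) holds, and it is active exactly on the caps of $(\gamma b,a)$ centered at $\tau_{j+1,2k+a+b}$, $k\in W_\gamma$. The caps of a component are disjoint, and each arises from exactly one constraint. This proves (a).

A cap of radius $h$ centered at $\tau_{j+1,2k+a+b}$ lies in the caps of radius $2h$ centered at $\tau_{j,k+a}$ and $\tau_{j,k+b}$. Consequently,

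$$\text{whenever a constraint is active, each of its parents is on one of its own caps.}\tag{6}$$

(b) Almost everywhere, $2-\ddot{\hat y}_\sigma$ equals 4 on the caps of $\sigma$, equals 2 where (2) is active, and equals 0 elsewhere. Let $P_{e\sigma}\ge0$ be the coefficient of $y_\sigma$ on the right side of $e$. Define the multipliers level by level, starting from level $J$. Where a constraint $e$ belonging to $\sigma$ is active, put

$$\mu_e=2-\ddot{\hat y}_\sigma+\sum_{e'}P_{e'\sigma}\mu_{e'},\tag{7}$$

and put $\mu_e=0$ elsewhere. The sum involves only constraints of the next level. If no constraint belonging to $\sigma$ is active, the right side of (7) vanishes by (6). Hence

$$2\cdot\mathbf 1-\ddot{\hat y}=\sum_e\mu_en_e\quad\text{a.e.},$$

where $\mathbf 1$ is the vector of ones. Since $\sum_\sigma P_{e\sigma}\le1$, the total multiplier of level $j$ exceeds that of level $j+1$ by at most four times the number of components of level $j$. Thus $\mu_e\le4m$.

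Integration by parts, with $y(0)=\hat y(0)$ and $\hat u(1)=0$, gives

$$c(y,u)-c(\hat y,\hat u)=\tfrac12\|u-\hat u\|_2^2+\int_0^1(2\cdot\mathbf 1-\ddot{\hat y})^T(y-\hat y)\,dt .$$

This is (5), because $\mu_eS_e(\hat y,t)=0$.

(c) For $j=0$ the assertion is (3). The induction step follows from (4) and

$$\tfrac12\{(t-\tau_{j,k+a})^2+(t-\tau_{j,k+b})^2\}=(t-\tau_{j+1,2k+a+b})^2+(a-b)^2h_{j+1}^2 .\qquad\square$$

Property (6) is the reason the construction is exact. A component receives a force from the next level only while it is itself supported by a constraint. The force then changes a multiplier and leaves the trajectory alone.

*Proof of Theorem* 1(b). Use the program that records $k$ modulo 4. It has $m\le8J$ components, so $M=O(J)$. By Lemma 1(a), the active gradients at any time are among the rows of a matrix $I-P$, where $P\ge0$ has row sums at most one and $P^{J+1}=0$. Hence $|\sum\lambda_en_e|_1\ge|\lambda|_1/(J+1)$ for sums over active constraints. The other regularity assertions follow from Lemma 1 and the formula for $\hat y$.

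Let $\sigma=(\gamma,0)$, where $\gamma\in V_J$ is the residue 0, and let $h=h_J=2^{-7}/\nu$. This component has $4\nu$ bumps. The control $\hat u_\sigma$ is positive on the left half of each bump and negative on the right half. The integral of $\hat u_\sigma^2$ over either half is $\frac83h^3$.

A scalar function of size at most $2\nu$ has fewer than $2\nu$ knots and isolated zeros in total. So on each of at least $2\nu$ bumps it is either nonnegative or nonpositive. Any function $\varphi$ with the same signs therefore satisfies

$$\tfrac12\|\varphi-\hat u_\sigma\|_2^2\ge\tfrac12\cdot2\nu\cdot\tfrac83h^3\ge2^{-20}\nu^{-2}.\tag{8}$$

Together with (5), this proves the primal estimate.

For the dual estimate, the components of $K_s$ are the functions $-S_e$. Integration by parts with $v(1)=0$ shows that

$$c(y,u)+[v,K_s]=\tfrac12\|u-q\|_2^2+\text{const},\qquad q(t)=-2(1-t)\mathbf 1-\sum_ev_e(t)n_e .$$

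The minimum $L(v)$ is attained at the control $u^v$ obtained by truncating each component of $q$ to $[-1,1]$. The value at $\hat u$ is at most $\hat c$. The projection inequality therefore gives

$$\hat c-L(v)\ge\tfrac12\|u^v-\hat u\|_2^2 .$$

Now $q_\sigma$ has size at most $2\nu$, and $u^v_\sigma$ has the same signs. Thus (8) applies. $\square$

This example also answers the question in [11] about smaller spaces, if bounds polynomial in the dimension are required. The components of $\hat u$ and of the optimal multiplier $\hat v(t)=-\int_t^1\mu$ have Lipschitz constants at most 2 and $32J$. But $\dot{\hat u}_\sigma$ is a square wave of period $4h$ on an interval of length $\frac18$, so that

$$\int_0^{1-2h}|\dot{\hat u}_\sigma(t+2h)-\dot{\hat u}_\sigma(t)|\,dt\ge\tfrac14,\qquad h=2^{-J-3}.$$

Hence no Sobolev norm of $\hat u$ of order greater than one has a bound that is subexponential in the dimension. The same is true of $\hat v$, since $\hat u=-2(1-t)\mathbf 1-\sum\hat v_en_e$.

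*Proof of Theorem* 2(b). Identify truth assignments with the integers $0\le k<2^r$, and put $J=r+2$ and $h=h_J$. For clause $i$, take the program that records two things: the residue modulo 4 of the integer read so far, and whether the clause is satisfied by those of the first $r$ digits already read. It has at most eight elements per level. One element $\gamma_i$ of its last level has

$$W_{\gamma_i}=\{4k:\ k\text{ satisfies clause }i\}.$$

Place the $\kappa$ problems (1)–(4) side by side. Let $\Delta=2h^2/\kappa$. Add one more component $z$, with cost $\int_0^1\{\frac12\dot z^2+2z\}dt$ and with

$$z(0)=\tfrac1{16}-\Delta,\qquad-1\le\dot z\le0,\qquad z\ge-\Delta,\qquad z\ge\frac1\kappa\sum_iy_{\gamma_i,0}.\tag{9}$$

Since $\theta_{J+1}=\frac14$, the zero control still has the margin found above. The problem lies in $\mathcal P(M)$ with $M=O(\kappa J)$.

Put $\hat z=(\frac14-t)_+^2-\Delta$, and let $c_0$ be the cost of $(\hat y,\hat z)$. A component $(\gamma,a)$ of level $j$ contributes

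$$\tfrac43\theta_j^3-4h_j^2+\tfrac{32}3h_j^3\,\#W_\gamma .$$

The numbers $\#W_\gamma$ are found by counting paths, so $c_0$ is computable in polynomial time. By (5) and the same integration by parts for $z$, every feasible trajectory has cost at least

$$c_0+2\int_{1/4}^1(z+\Delta)\,dt\ \ge\ c_0 .\tag{10}$$

Suppose the formula is unsatisfiable. The bumps of all the functions $Y_{\gamma_i,0}$ are centered at points $\tau_{J,4k}$, and each such bump is missing for at least one $i$. Therefore

$$\frac1\kappa\sum_iY_{\gamma_i,0}\le-2h^2+2h^2\,\frac{\kappa-1}\kappa=-\Delta .$$

Thus $(\hat y,\hat z)$ is feasible and $\hat c=c_0$.

Suppose instead that $k$ satisfies every clause. By Lemma 1(c) and (9), every feasible trajectory has $z(\tau_{J,4k})\ge0$. Since $z$ is nonincreasing, $z\ge0$ on $[\frac14,\frac12]$. Then (10) gives $\hat c\ge c_0+\Delta/2$.

A single computation of $\hat c$ with $\Delta/16<\varepsilon\le\Delta/8$ distinguishes the two cases. As $1/\varepsilon=O(\kappa4^r)$, the stated running time follows.

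For a linear cost, keep the constraints and minimize $\int_0^1z\,dt$. Every feasible $z$ is at least $z^0=(\frac1{16}-t)_+-\Delta$. If the formula is unsatisfiable, $z^0$ is feasible together with the components $(\theta_j^2-t)_++Y_{\gamma,a}$, because the added terms are nonnegative and increase with $j$. If it is satisfiable, then $z\ge z^0+\Delta$ on $[\frac14,\frac12]$. The value is therefore $\int z^0$ in the first case and at least $\int z^0+\Delta/4$ in the second. It suffices to halve $\varepsilon$. $\square$

**4. Approximation on a uniform grid.** Let $N\ge2$, $h=1/N$ and $t_k=kh$. Write $x_{[k]}$ for the mean of $x$ over $[t_{k-1},t_k]$. Let $(\mathrm P_N)$ be the relaxation of (P) in which the state constraints are imposed only on $x_{[1]},\dots,x_{[N]}$ and $x(1)$. Step controls will be constant on the staggered intervals $I_k=[s_k,s_{k+1}]$, $0\le k\le N$, where

$$s_0=0,\qquad s_k=(k-\tfrac12)h\quad(1\le k\le N),\qquad s_{N+1}=1 .$$

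**LEMMA 2.** *The following holds for every sufficiently large absolute constant $C_0$. Suppose* (B) *and* (SL) *hold, $M^{C_0}h^2\le\delta\le1/(2M)$, and $(x,u)$ is feasible in $(\mathrm P_N)$. Then there is an admissible control $u^h$, constant on each $I_k$, whose trajectory $x^h$ satisfies*

$$K_s(x^h(t))\le-\delta\quad\text{on }[0,1],\qquad c(x^h,u^h)\le c(x,u)+M^{C_0}\delta .$$

*Proof.* By (B), admissible trajectories, their derivatives and their costs are $O^*(1)$. Replace $(x,u)$ by its convex combination with $(\bar x,\bar u)$, giving the latter the weight $2M\delta$. The cost increases by at most $O^*(\delta)$. Now $K_s\le-2\delta$ at $x_0$, at each $x_{[k]}$, and at $x(1)$.

Let $\phi_0,\dots,\phi_N$ be the piecewise linear hat functions of the grid $\{t_k\}$, so that $\int\phi_k$ is the length $|I_k|$. For integrable $\varphi$, let $\Pi\varphi$ equal $|I_k|^{-1}\int\phi_k\varphi$ on $I_k$. Put $u^h=\Pi u$. This control is admissible, and Jensen's inequality gives $\int g(u^h)\le\int g(u)$.

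For $1\le k\le N$, the function $\phi_0+\dots+\phi_{k-1}$ equals one up to $t_{k-1}$ and falls linearly to zero at $t_k$. Consequently

$$\int_0^{s_k}\Pi\varphi=\frac1h\int_{t_{k-1}}^{t_k}\Big(\int_0^t\varphi\Big)dt,\qquad\int_0^1\Pi\varphi=\int_0^1\varphi .\tag{11}$$

Thus $\xi(t)=x_0+\int_0^t\Pi\dot x$ is the polygon with values $x_0,x_{[1]},\dots,x_{[N]},x(1)$ at $s_0,\dots,s_{N+1}$. In particular $K_s(\xi)\le-2\delta$.

By convexity, $\int f(\xi)$ is at most its trapezoidal sum. Since $x_{[1]}-x_0$ and $x_{[N]}-x(1)$ are $O^*(h)$, it follows that

$$\int_0^1f(\xi)\le h\sum_{k=1}^Nf(x_{[k]})+O^*(h^2)\le\int_0^1f(x)+O^*(h^2).$$

The lemma will therefore follow from the uniform estimate $x^h-\xi=O^*(h^2)$.

Let $X(t)=\int_0^tx$ and $R(t)=\int_0^t(\xi-\Pi x)$. For $1\le k\le N$, (11) and the midpoint rule give $\int_0^{s_k}\Pi x=X(s_k)+O^*(h^2)$. Also

$$\int_0^{s_k}\xi=h(x_{[1]}+\dots+x_{[k-1]})+\tfrac h2x_{[k]}+O^*(h^2)=X(s_k)+O^*(h^2).$$

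Both $\xi$ and $\Pi x$ are within $O^*(h)$ of $x$, so $R=O^*(h^2)$ on all of $[0,1]$. Finally, $\dot\xi=A\Pi x+Bu^h$. Hence $E=x^h-\xi$ solves $\dot E=AE+A\dot R$ with $E(0)=0$, and

$$E(t)=AR(t)+\int_0^te^{(t-s)A}A^2R(s)\,ds=O^*(h^2).\qquad\square$$

*Proof of Theorem* 1(a). Problem $(\mathrm P_N)$ has finitely many state constraints, and $\bar x$ satisfies them strictly. By the multiplier theorem for convex programs with a Slater point [16, Chap. 8], its value equals

$$\inf\Big\{c(x,u)+\sum_{k=1}^N\lambda_k^TK_s(x_{[k]})+\lambda_{N+1}^TK_s(x(1))\Big\}$$

for some $\lambda_k\ge0$, the infimum being taken over admissible controls. This is $L(v)$, where $v$ has slope $\lambda_k/h$ on $(t_{k-1},t_k)$ and its only jump is $\lambda_{N+1}$, at $t=1$. Apply Lemma 2, with $\delta=M^{C_0}h^2$, to a solution of $(\mathrm P_N)$. This is permitted when $N^2\ge2M^{C_0+1}$, and it yields $c(x^h,u^h)\le L(v)+M^{2C_0}h^2$. $\square$

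**5. Solution of the discrete problem.** Lemma 2 leaves a convex program with $O^*(\varepsilon^{-1/2})$ stages, which must be solved in almost linear time. The first step is to minimize a sum of $K$ functions while evaluating the summands only about $K$ times in all. Duality indicates which summand to evaluate. Below, an *$\ell$-bit point* has dyadic coordinates of at most $\ell$ binary digits each.

**LEMMA 3.** *Let $F_1,\dots,F_K$ be differentiable convex functions on $Z=[-1,1]^D$, where $D\le Kd$, each depending on at most $2d$ known coordinates. Let $\ell\ge1+d+\log_2K$ be an integer such that $|F_i|$, $|\nabla F_i|$ and the Lipschitz constant of $\nabla F_i$ are at most $2^\ell$. Then $F^*=\min_Z\sum F_i$ can be computed within $2^{-\ell}$ by means of $K\ell^{O(1)}$ evaluations of individual $F_i$ and $(K\ell)^{O(1)}$ other bit operations. The evaluations are made at $O(\ell)$-bit points, to accuracy $2^{-O(\ell)}$.*

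*Proof.* Put $\zeta=2^{-2\ell-5}$ and $\Lambda=2^{3\ell}$. Given an $O(\ell)$-bit point $z'\in Z$, difference quotients formed from $2d+1$ evaluations approximate the tangent plane of $F_i$ at $z'$ within $\zeta/2$, uniformly on $Z$. Subtracting $\zeta/2$ gives an affine function $\pi$ of the coordinates of $F_i$, with $O(\ell)$-bit coefficients bounded by $\Lambda$, such that

$$\pi\le F_i\ \text{ on }Z,\qquad F_i(z')\le\pi(z')+\zeta .\tag{12}$$

Fix an $O(\ell)$-bit threshold $\theta$, and consider the convex sets

$$
\begin{aligned}
\mathcal X&=\Big\{(z,b):\ z\in Z,\ \ b_i\ge F_i(z)\text{ for all }i,\ \ \sum b_i\le\theta\Big\},\\
\mathcal Y&=\Big\{(\alpha_1,\dots,\alpha_K):\ \alpha_i\le F_i\text{ on }Z\text{ for all }i,\ \ \sum\alpha_i\ge\theta+4K\zeta\text{ on }Z\Big\}.
\end{aligned}
$$

Here $\alpha_i$ is an affine function of the coordinates of $F_i$, identified with its coefficients. All variables are restricted to $[-\Lambda,\Lambda]$. Both sets lie in spaces of dimension $O(Kd)$. Let $z^*$ minimize $\sum F_i$.

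(i) *If $F^*\le\theta-2K\zeta$, then $\mathcal X$ contains a cube of side $2^{-O(\ell)}$.* Take $z$ near $z^*$ and $b_i-F_i(z^*)\in[\zeta,2\zeta]$.

(ii) *If $F^*\ge\theta+6K\zeta$, then $\mathcal Y$ contains a cube of side $2^{-O(\ell)}$.* The tangent planes $T_i$ at $z^*$ satisfy $\sum T_i\ge F^*$ on $Z$. Take any $\alpha_i$ with $T_i-2\zeta\le\alpha_i\le T_i$ on $Z$.

Start two copies of the procedure of Lemma A.1, one for each set. Let $(z,b)$ and $\alpha$ be their pending proposals. The conditions $z\in Z$, $\sum b_i\le\theta$ and $\min_Z\sum\alpha_i\ge\theta+4K\zeta$ can be tested without evaluations, the last at a minimizing vertex of $Z$. If one fails, it supplies an answer to the corresponding proposal.

If all three hold, some index $i$ satisfies

$$\alpha_i(z)\ge b_i+4\zeta .$$

Round $z$ to an $O(\ell)$-bit point $z'\in Z$, so finely that affine functions of $2d$ coordinates with coefficients bounded by $\Lambda$ change by at most $\zeta$. Compute $\pi$ in (12) for this one index. If $b_i<\pi(z)$, then the inequality $b_i\ge\pi(z)$, which is valid on $\mathcal X$, answers the first proposal. Otherwise

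$$\alpha_i(z')\ge\alpha_i(z)-\zeta\ge\pi(z)+3\zeta\ge\pi(z')+2\zeta .$$

Then the inequality $\alpha_i(z')\le\pi(z')+\zeta$, which is valid on $\mathcal Y$ by (12), answers the second proposal.

Each round answers one proposal with an $O(\ell)$-bit inequality and leaves the other pending. After $O(Kd\ell)$ rounds one copy stops, and its set contains no cube of the size in (i) or (ii). The conclusion is $F^*>\theta-2K\zeta$ if the first copy stops, and $F^*<\theta+6K\zeta$ if the second does.

Now bisect on $\theta$, starting from $[-K2^\ell,K2^\ell]$. An enclosing interval of length $\lambda$ is replaced by one of length at most $\lambda/2+6K\zeta$. After $O(\ell)$ steps the length is below $13K\zeta<2^{-\ell}$. $\square$

The overhead in Lemma 3 is polynomial in $K$. For a chain of functions, a recursion of bounded depth makes this overhead harmless.

**LEMMA 4.** *Let $Q=[-1,1]^d$, and let $\ell\ge1+d+\log_2N$ be an integer. Let $F_1,\dots,F_N$ be convex on $R^{2d}$, with $2^\ell$-Lipschitz gradients and with $|F_k|,|\nabla F_k|\le2^\ell$ on $Q\times Q$. Suppose that, for $\ell'\ge\ell$, each $F_k$ can be evaluated within $2^{-\ell'}$ at $\ell'$-bit points of $Q\times Q$ in $(\ell')^{O(1)}$ bit operations. Then, for each $\eta>0$, points $z_1,\dots,z_{N-1}\in Q$ that minimize*

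$$\sum_{k=1}^NF_k(z_{k-1},z_k),\qquad z_0=z_N=0,$$

*within $2^{-\ell}$ can be found deterministically in $N^{1+\eta}\ell^{C(\eta)}$ bit operations.*

*Proof.* For $i<j$, let $F_{ij}(z_i,z_j)$ be the minimum of $F_{i+1}+\dots+F_j$ over the intermediate variables in $Q$. This function is convex. After subtraction of $2^{\ell-1}(|z_i|^2+|z_j|^2)$ it is a minimum of concave functions, hence concave. So its gradient exists and is $2^\ell$-Lipschitz. On $Q\times Q$, the function and its gradient are bounded by $2^{2\ell}$.

Let $2\le K\le N$ and $\ell'\ge2\ell$. Let $T_r(\ell')$ be the work needed to evaluate $F_{ij}$ within $2^{-\ell'}$ at $\ell'$-bit points when $j-i\le K^r$. Cut such a chain into at most $K$ chains of length at most $K^{r-1}$, and apply Lemma 3 to the variables at the cuts. For an absolute constant $C_1$,

$$T_r(\ell')\le K(\ell')^{C_1}\,T_{r-1}(C_1\ell')+(K\ell')^{C_1}.$$

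For fixed $r$ this gives $T_r(\ell')\le K^{r+C_1}(\ell')^{C(r)}$. Choose $r\ge C_1/\eta$ and $K=\lceil(j-i)^{1/r}\rceil$. Then one evaluation of $F_{ij}$ costs at most $(j-i)^{1+\eta}(\ell')^{C(\eta)}$.

To obtain the points, let $k=\lfloor N/2\rfloor$. Fix $z_k$ so that $F_{0k}(z_0,z_k)+F_{kN}(z_k,z_N)$ is within $2^{-2\ell}$ of its minimum. An $O(\ell)$-bit point with this property is found by halving $Q$ a total of $O(d\ell)$ times, taking the coordinates in turn. At each halving, keep the half on which Lemma 3, rescaled and used with two summands and $O(\ell)$ bits, reports the smaller minimum.

Repeat this on the two resulting chains. The losses total at most $N2^{-2\ell}\le2^{-\ell}$. There are $O(\log N)$ generations of chains, and in each generation the lengths sum to at most $N$. The bound on the work follows. $\square$

*Proof of Theorem* 2(a). Put $\delta=\varepsilon/(4M^{C_0})$, and let $N$ be the least integer with $M^{C_0}N^{-2}\le\delta$. Then $N=O^*(\varepsilon^{-1/2})$. By Lemma 2, some admissible step control has $K_s\le-\delta$ along its trajectory and cost at most $\hat c+\varepsilon/4$.

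Let $\Phi_k(x,u)$ and $c_k(x,u)$ be the final state and the cost on $I_k$ when the initial state is $x$ and the control is the constant $u$. The map $\Phi_k$ is linear and $c_k$ is a convex polynomial of degree at most two. Consider

$$\sum_{k=0}^N\Big\{c_k(x_k,u_k)+\rho\,|x_{k+1}-\Phi_k(x_k,u_k)|^2+\rho\operatorname{dist}(u_k,U)^2+\rho\,|(K_s(x_{k+1})+\delta\mathbf 1)_+|^2\Big\}.\tag{13}$$

Here $x_0$ is the given initial state and $\rho=(MN/\delta)^{C_2}$, with $C_2$ a large absolute constant. The variables $z_{k+1}=(x_{k+1},u_k)$ range over a cube of radius $O^*(1)$ that contains all admissible states and controls. The step control just mentioned shows that the minimum of (13) is at most $\hat c+\varepsilon/4$.

Rescale the cube and append a zero summand, so that the right end is free. Then Lemma 4 applies with $\ell=O(M+\log(1/\varepsilon))$ and $\ell\ge M$. Indeed, $\Phi_k$ and $c_k$ are evaluated from the exponential series, and projection onto $U$ is a rational convex quadratic program, which is exactly solvable in polynomial time [15].

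Lemma 4 yields a point at which (13) is at most $\hat c+\varepsilon/2$. Since $\sum|c_k|=O^*(1)$ on the cube, each penalized residual is $O^*(\rho^{-1/2})$. Project each $u_k$ onto $U$. Let $u$ be the resulting step control and $x$ its exact trajectory. By (B),

$$x(s_k)-x_k=O^*(N\rho^{-1/2}),\qquad c(x,u)-\sum_kc_k(x_k,u_k)=O^*(N\rho^{-1/2}).$$

For large $C_2$, therefore, $K_s(x(s_k))\le-\delta/2$ for all $k$, and the second difference is at most $\varepsilon/4$ in absolute value.

On each $I_k$ one has $\ddot x=A\dot x=O^*(1)$, so $x$ is within $O^*(N^{-2})$ of its chord. For large $C_0$ this gives $K_s(x(t))\le0$ for every $t$. Thus $u$ is feasible and $\hat c\le c(x,u)\le\hat c+3\varepsilon/4$. Moreover $\sum c_k(x_k,u_k)$ is within $\varepsilon/2$ of $\hat c$, and it can be evaluated within $\varepsilon/2$.

The total work is at most $N^{1+\eta}(M+\log(1/\varepsilon))^{C(\eta)}$. After $C(\eta)$ is enlarged, this is at most $M^{C(\eta)}\varepsilon^{-1/2-\eta}$. $\square$

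**Appendix. Cutting planes.** The next lemma is a form of the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [17]. A sharper volume inequality is proved in [13]; a short argument is included for completeness. The following known fact is used. In a full-dimensional polytope given by rational inequalities, an inscribed ellipsoid with rational center and at least $0.99$ of the largest possible volume can be found in polynomial time (see [14], and [8] for convex optimization in the bit model). Cubes have edges parallel to the axes.

**LEMMA A.1.** *Let $\Lambda\ge1\ge\omega>0$ be rational. There is a deterministic procedure that proposes points of $[-\Lambda,\Lambda]^D$, each of which must be answered by a rational linear inequality that fails at that point. After $O(D\log(2\Lambda/\omega))$ answers it stops, and then no cube of side $\omega$ in $[-\Lambda,\Lambda]^D$ satisfies all the answers. Its work is polynomial in $D$ and in the bit lengths of $\Lambda$, $\omega$ and the answers.*

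*Proof.* Let $P$ be the part of $[-\Lambda,\Lambda]^D$ that satisfies the answers so far. Test by linear programming whether $P$ contains a cube of side $\omega$, and stop if it does not. Otherwise let $w$ be the largest volume of an ellipsoid in $P$, and propose the center of an inscribed ellipsoid $E$ of volume at least $0.99w$. It is enough to show that each answer multiplies $w$ by at most $0.9$. For $w$ starts at the volume of a ball of radius $\Lambda$, and until the procedure stops it is at least the volume of a ball of radius $\omega/2$.

Let $E'\subset P$ be an ellipsoid that omits the center of $E$. Let $\mathcal B$ be the unit ball, and use its volume as the unit. Choose affine coordinates in which

$$E=-a/2+\mathcal B,\qquad E'=a/2+S\mathcal B,$$

with $S$ symmetric and positive definite. Then $|S^{-1}a|>1$. Let $\lambda$ be the least eigenvalue of $S$. By convexity $P$ contains $\frac12(I+S)\mathcal B$, so

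$$w^2\ge\frac{(1+\lambda)^2}{4\lambda}\det S .\tag{A.1}$$

The support function $H$ of $P$ satisfies $H(\xi)+a^T\xi/2\ge|\xi|$ and $H(\xi)-a^T\xi/2\ge|S\xi|$. Adding these inequalities shows $H\ge0$. Multiplying them shows $H(\xi)^2\ge\xi^T(S+\frac14aa^T)\xi$. Thus $P$ contains $(S+\frac14aa^T)^{1/2}\mathcal B$, and

$$w^2\ge(1+\tfrac14a^TS^{-1}a)\det S\ge(1+\tfrac14\lambda)\det S .\tag{A.2}$$

Use (A.1) if $\lambda\le\frac12$ and (A.2) otherwise. In both cases

$$\operatorname{vol}E\cdot\operatorname{vol}E'=\det S\le\tfrac89w^2 .$$

Since $\operatorname{vol}E\ge0.99w$, it follows that $\operatorname{vol}E'\le0.9w$. $\square$
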